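# A RESOLVENT-FREE ITERATION FOR THE MONOTONE HARTREE EQUATION WITH QUASI-ANALYTIC DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adamu et al. (Fixed Point Theory 26, 323–342, 2025) motivate their resolvent-free algorithm by the Hartree operator of the helium atom, which their theorem does not cover. We ask whether the algorithm, unchanged, can find a zero of such an operator. We consider solvable equations
$$-\Delta x+gx+c_1(|\cdot|^{-1}*x^2)x+c_2x^3=f$$
in $L^2(\mathbb R^3)$, with $-\Delta+g\ge0$ and $c_1,c_2\ge0$. The Fourier transforms of $g$, $f$ and the starting vectors are assumed to decay like $e^{-\varphi(|\xi|)}$, where $\varphi(k)/k$ is nonincreasing and $\varphi(k)/k^{3/4}$ is nondecreasing. If $\int_1^\infty\varphi(k)k^{-2}dk=\infty$, then for every bound on the data and on a solution, one prescribed sequence of parameters gives convergence in $H^2$ for all problems obeying that bound. No smallness is required. If the integral is finite, there are data for which no parameters give even weak convergence. The result covers the Coulomb self-interaction and a smeared nucleus, but not a point nucleus.

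**Key Words and Phrases:** Monotone operator, resolvent-free iteration, Hartree equation, quasi-analytic class, strong convergence.

**2020 Mathematics Subject Classification:** 47H05, 47J25, 35J61, 26E10.

## 1. Introduction

Let $H$ be a real Hilbert space and let $K+F$ be a maximal monotone operator on $H$. We consider the problem
$$\text{find } x\in H \text{ such that } 0\in Kx+Fx. \tag{1.1}$$
Chidume [8] asked for strongly convergent methods that never compute a resolvent. For (1.1), Adamu et al. [1] proposed an iteration which, for single-valued $F$, reads
$$x_{n+1}=x_n-\alpha_n\big(Kx_n+Fx_n+\theta_n(x_n-u)\big),\qquad u,x_1\in H. \tag{1.2}$$
We call sequences $\{\alpha_n\},\{\theta_n\}\subset(0,1)$ *admissible* if they satisfy the conditions of [1]:
$$\theta_n\downarrow0,\qquad \alpha_n\le\theta_n^2,\qquad \sum_n\alpha_n\theta_n=\infty,\qquad \frac{\theta_{n-1}/\theta_n-1}{\alpha_n\theta_n}\to0 .$$
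Recursions of this type go back to Bruck [5]. Their convergence is well understood once $\{x_n\}$ and $\{Kx_n+Fx_n\}$ are known to be bounded. In [1], $K$ is assumed to be Lipschitz and $F$ to be bounded.

The example that motivates the splitting in [1] comes from quantum mechanics. After rescaling, and with a source $f$ and an optional cubic term added, it is
$$Kx=-\Delta x+gx,\qquad Fx=c_1V_x\,x+c_2x^3-f,\qquad V_x=|\cdot|^{-1}*x^2, \tag{1.3}$$
in $H=L^2(\mathbb R^3)$.

**Remark 1.1.** The operator $K$ in (1.3) is unbounded, and every step of (1.2) loses two derivatives. A step of length $\alpha$ amplifies all frequencies beyond $\sqrt{2/\alpha}$, however small $\alpha$ is.

**Question 1.** Can iteration (1.2) converge for the operators (1.3), and for which data?

For linear problems, smoothness of the data is known to compensate for such instability. Dahlquist [9] showed that an unstable difference scheme can converge for analytic initial values. Babin [3] expressed $A^{-1}f$ through the vectors $A^jf$ when $A$ is unbounded, self-adjoint and positive definite, and $f$ is analytic for $A^{1/2}$. His monograph [4] develops such representation formulas further, including some for nonlinear analytic operators. Caruso and Michelangeli [6] studied conjugate gradients for unbounded self-adjoint operators, and Chernoff [7] surveys quasi-analytic vectors.

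For bounded operators, Lebedev and Finogenov [12] stabilized Chebyshev steps by reordering them. Fischer and Reichel [10] used the van der Corput ordering for this purpose, and Agarwal, Goel and Zhang [2] bounded the effect of additive perturbations in terms of the condition number.

These results do not settle Question 1. The condition number is infinite, and the iterates are not polynomials in $K$ applied to the data. At every step $F$ multiplies amplified modes together and creates higher ones, which later steps amplify again.

The purpose of this paper is to answer Question 1 for data with a prescribed Fourier decay $e^{-\varphi}$. For the weights $\varphi$ defined in Section 2, convergence can be guaranteed on bounded sets of solvable problems if and only if
$$\int_1^\infty\frac{\varphi(k)}{k^2}\,dk=\infty. \tag{1.4}$$
This is the classical condition of quasi-analyticity, and its necessity follows from the classical existence of compactly supported functions [11]. The new part is sufficiency for the nonlinear problem.

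The main tool is Lemma 3.1. It interleaves steps of all scales so that the amplification is absorbed by a weight that remains *subadditive after every single step*. A majorant argument with a shrinking weight, as in the Cauchy–Kovalevskaya theorem [13], then controls the nonlinear terms.

## 2. Preliminaries

From now on $H$ is the real space $L^2(\mathbb R^3)$ with norm $\|\cdot\|$, and $\hat x$ is the unitary Fourier transform. A function of $k\ge0$ is identified with a radial function of $\xi$ through $k=|\xi|$. We write $\langle\xi\rangle^2=1+|\xi|^2$ and
$$[Y]=\|\langle\xi\rangle^2Y\|_{L^2},\qquad \|x\|_{H^2}=[\hat x].$$

A *weight* is a function $\varphi$ on $[0,\infty)$, positive except for $\varphi(0)=0$, such that $\varphi(k)/k$ is nonincreasing and $\varphi(k)/k^{3/4}$ is nondecreasing. Weights are continuous, nondecreasing and subadditive. The weight $\sigma k$, which corresponds to analytic data, satisfies (1.4). The weight $k/\log^p(e^{4p}+k)$, $p>0$, satisfies (1.4) exactly when $p\le1$.

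Put $T=K+F$ with domain $H^2$, and write $T=-\Delta+G$. For $R\ge1$, let $\mathcal P(\varphi,R)$ be the class of real data $(g,c_1,c_2,f,u,x_1)$ such that:

* **(P1)** $c_1,c_2\in[0,R]$, $K\ge0$, and $g(r)=\int e^{ir\cdot\xi}d\gamma(\xi)$ for a complex measure $\gamma$ with $\int e^{\varphi}d|\gamma|\le R$;
* **(P2)** $\|e^{\varphi}\hat v\|_{L^2}\le R$ for $v=f,u,x_1$;
* **(P3)** $\Omega=T^{-1}0$ contains a point of norm at most $R$.

We use two known lemmas.

**Lemma 2.1** ([15]). *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\beta_n)a_n+\beta_nb_n+e_n$, where $\beta_n\in[0,1]$, $\sum\beta_n=\infty$, $\limsup b_n\le0$, $e_n\ge0$ and $\sum e_n<\infty$. Then $a_n\to0$.*

**Lemma 2.2** ([14]). *If $T$ is maximal monotone on a Hilbert space and $\Omega=T^{-1}0\ne\emptyset$, then $(I+\lambda T)^{-1}u\to P_\Omega u$ strongly as $\lambda\to\infty$.*

The van der Corput sequence is defined by $q_m=\sum_l\epsilon_l2^{-l-1}$, where $m=\sum_l\epsilon_l2^l$ is the binary expansion of $m\ge0$. We need its discrepancy bound in a form that improves near $0$.

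**Lemma 2.3.** *For $n\ge0$ and $q\in[0,1]$,*
$$\big|\#\{m<n:q_m<q\}-nq\big|\le2+\log_2(1+2nq).$$

*Proof.* We may assume $n,q>0$. The indices $0,\dots,n-1$ split into at most $1+\log_2n$ dyadic intervals. An interval of $2^l$ indices puts exactly one point in each $[i2^{-l},(i+1)2^{-l})$. So the error is at most $1+\log_2n$.

Now choose $l$ with $2^{-l-1}<q\le2^{-l}$. The inequality $q_m<q$ forces $2^l\mid m$, and $q_{2^lm}=2^{-l}q_m$. Apply the first bound to $n'=\lceil n2^{-l}\rceil\le1+2nq$ and $q'=2^lq$, and note that $|n'q'-nq|\le1$. □

**Lemma 2.4.** *Assume (P1) and $\|f\|\le R$. Then:*

1. *$T$ is maximal monotone.*
2. *On each bounded subset of $H^2$, $G$ is Lipschitz in the norm of $H$, with a constant depending only on $R$ and the subset.*
3. *$\|x\|_{H^2}$ is bounded in terms of $R$ and upper bounds for $\|x\|$ and $\|Tx\|$.*

*Proof.* Hardy's inequality gives
$$\big\||\cdot|^{-1}*(xz)\big\|_\infty\le2\|x\|\,\|\nabla z\|. \tag{2.1}$$
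Together with $\|g\|_\infty\le R$ and $H^2\subset L^\infty$, this proves (2).

Since $\langle-\Delta x,x^3\rangle\ge0$, we have
$$\|\Delta x\|\le\|-\Delta x+c_2x^3\|\le\|Tx\|+R\|x\|+R+2R\|x\|^{5/2}\|\Delta x\|^{1/2},$$
and (3) follows.

The Coulomb kernel is positive and positive definite, so
$$2\langle V_xx-V_zz,x-z\rangle=\int(V_x+V_z)(x-z)^2+\int(V_x-V_z)(x^2-z^2)\ge0.$$
Hence $T$ is monotone. For $p\in H$, the functional
$$\tfrac12\int\big(|\nabla x|^2+(g+1)x^2\big)+\tfrac14\int\big(c_1V_xx^2+c_2x^4\big)-\langle f+p,x\rangle$$
is convex, continuous and coercive on $H^1$. Its minimizer solves $Tx+x=p$ weakly. By (2.1) and $H^1\subset L^6$, the minimizer lies in $H^2$. Minty's theorem now gives (1). □

Given a weight $\varphi$, put $\omega(k)=\varphi(k)+k^{3/4}$. This is again a weight, and $\omega\le(1+1/\varphi(1))\varphi+1$. We may therefore fix $s_1\in(0,1]$ and $C_0$, depending only on $\varphi$, such that
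$$\langle\xi\rangle^2e^{4s_1\omega}\le C_0e^{\varphi}. \tag{2.2}$$
For $s\ge0$ we write $\|x\|_{(s)}=[e^{s\omega}\hat x]$.

**Lemma 2.5.** *Assume (P1) and (P2). For $Y\ge0$ with $[Y]<\infty$, define*
$$\mathcal M(Y)=\big(e^{4s_1\omega}|\gamma|\big)*Y+R\big(|\cdot|^{-2}(Y*Y)\big)*Y+R\,Y*Y*Y+Y+e^{4s_1\omega}\big(|\hat f|+|\hat u|\big).$$
*Then $[\mathcal M(Y)]\le C_1(1+[Y])^3$, where $C_1$ depends only on $\varphi$ and $R$.*

*Moreover, let $\phi$ be nondecreasing and subadditive with $0\le\phi\le4s_1\omega$, and let $\theta\in[0,1]$. If $e^\phi|\hat x|\le Y$, then*
$$e^\phi\,\big|(Gx+\theta(x-u))^\wedge\big|\le\mathcal M(Y).$$

*Proof.* The pointwise bound follows from the convolution theorem, the formula $\widehat{V_x}=4\pi|\xi|^{-2}\widehat{x^2}$ and the inequality $\phi(|\xi+\eta|)\le\phi(|\xi|)+\phi(|\eta|)$. The numerical factors that arise are less than $1$.

For the norm bound, note that $\|Y\|_{L^1}\le C[Y]$ in dimension three. Young's inequality then gives
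$$[Y_1*Y_2]\le C[Y_1][Y_2],\qquad [\nu*Y]\le2[Y]\int\langle\xi\rangle^2d\nu$$
for positive measures $\nu$. The function $|\xi|^{-2}(Y*Y)$ is at most $Y*Y$ outside the unit ball. Its integral over the unit ball is at most $4\pi\|Y\|_{L^2}^2$. The remaining terms are controlled by (2.2). □

## 3. Main result

We first construct one finite block of steps. The block advances the sum $\sum\alpha_n$ by a fixed amount, at an arbitrarily small cost in regularity.

**Lemma 3.1.** *Let $\omega\ge k^{3/4}$ be a weight satisfying (1.4), and let $h,s,\delta\in(0,1]$. There exist numbers $\alpha_0,\dots,\alpha_{d-1}\in(0,\delta]$ and continuous, nondecreasing, subadditive functions $\phi_0,\dots,\phi_d$ such that, for all $k\ge0$:*

* *(a) $s\omega(k)\le\phi_n(k)\le4s\omega(k)$;*
* *(b) $|1-\alpha_nk^2|\le e^{\phi_n(k)-\phi_{n+1}(k)}$;*
* *(c) $\sum_{n<d}\alpha_ne^{\phi_{n+1}(k)-\phi_n(k)}\le4h$, and $h/2\le\sum_{n<d}\alpha_n\le4h$.*

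*Proof.* The letter $C$ denotes absolute constants. Let $c>0$ be an absolute constant, to be fixed in Step 2. Let $b\ge2$ be large in terms of $h,s,\delta$.

**Step 1. The steps.** For $B>b$, let $\mu$ be the measure with density $cs\,\omega(\kappa)\kappa^{-2}$ on $[b,B]$. Put
$$\tau(t)=\mu((t,\infty)),\qquad N(t)=\int_0^t\tau,\qquad d=N(B)=\int\kappa\,d\mu(\kappa).$$
By (1.4), $\tau(0)$ increases continuously from $0$ to $\infty$ with $B$, and $d$ increases at least $b$ times as fast. Hence, if $hb^2\ge1$, we can choose $B$ so that $d$ is an integer and
$$hb\le\tau(0)\le2hb.$$
The function $\tau$ is nonincreasing and equals $\tau(0)$ on $[0,b]$. The function $N$ is an increasing bijection of $[0,B]$ onto $[0,d]$. Define
$$t_n=N^{-1}(d\,q_n),\qquad \alpha_n=\frac1{b^2+t_n^2}\qquad(0\le n<d).$$
Then $\alpha_n\le b^{-2}\le\delta$.

For $0\le n\le d$, set $E_n(t)=\#\{m<n:t_m<t\}-\frac ndN(t)$. For $\Psi\in C^1[0,B]$ we have
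$$\sum_{m<n}\Psi(t_m)-\frac nd\int_0^B\Psi\tau\,dt=-\int_0^BE_n\Psi'\,dt. \tag{3.1}$$
Since $N(t)\le2bt$, Lemma 2.3 gives $|E_n(t)|\le C\log(2+2bt)$.

For $k\ge0$, put
$$y=y(k)=\max\{b,k^{1/3}\},\qquad w=w(k)=k+iy.$$
Because $b\le y$ and $k\le y^3$, we have $2+2bt\le y^6(1+|t-k|/y)$. Consequently,
$$\int_0^B\frac{|E_n(t)|}{|t-w|^2}\,dt\le C\,\frac{\log y}{y}. \tag{3.2}$$

**Step 2. The mean amplification.** For $t\ge0$, define $\rho(k,t)=|t^2-w^2|/(t^2+b^2)$. Since
$$|t^2-w^2|^2\ge\big((t-k)^2+b^2\big)\big((t+k)^2+b^2\big)=(t^2+b^2-k^2)^2+4b^2k^2,$$
we have
$$\rho(k,t)\ge\Big|1-\frac{k^2}{t^2+b^2}\Big|,\qquad \rho>0,\qquad \rho(0,t)=1. \tag{3.3}$$
We claim that
$$U(k):=\int_0^B\log\rho(k,t)\,\tau(t)\,dt\le s\,\omega(k). \tag{3.4}$$

Let $k>0$. By Fubini's theorem, $U(k)=\int I(\kappa)\,d\mu(\kappa)$, where $I(\kappa)=\int_0^\kappa\log\rho(k,t)\,dt$. The identity $\int_0^\infty\log|1-w^2/t^2|\,dt=\pi\operatorname{Im}w$ gives $I(\infty)=\pi(y-b)$.

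If $\kappa\ge2k$, then (3.3) gives $\log\rho\ge-2k^2/t^2$ for $t\ge\kappa$. Therefore
$$I(\kappa)\le\pi(y-b)+2k^2/\kappa.$$
If $b\le\kappa<2k$, then $y\le2k$, so $\rho\le9k^2/t^2$ for $0<t\le\kappa$. Therefore
$$I(\kappa)\le2\kappa\big(1+\log(3k/\kappa)\big).$$
We integrate these bounds, using $\omega(\kappa)\le\omega(k)\max\{\kappa/k,(\kappa/k)^{3/4}\}$. This yields
$$U(k)\le\pi\tau(0)(y-b)+C_*cs\,\omega(k)$$
with an absolute constant $C_*$. Fix $c=1/(2C_*)$.

The first term on the right vanishes for $k\le b^3$. For $k>b^3$ it is at most
$$2\pi bk^{1/3}\le2\pi k^{2/3}\le2\pi b^{-1/4}\omega(k).$$
Thus (3.4) holds for large $b$.

**Step 3. The fluctuation around the mean.** Define
$$\psi_n(k)=\sum_{m<n}\log\rho(k,t_m)-\frac ndU(k).$$
This function vanishes at $0$, is continuous, and is $C^1$ except at $k=b^3$. Since $|w'|\le2$ and $|t+w|\ge|t-w|$,
$$|\partial_k\partial_t\log\rho|\le|w'|\big(|t-w|^{-2}+|t+w|^{-2}\big)\le4|t-w|^{-2}.$$
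By (3.1), (3.2) and $k^{1/4}\le y^{3/4}$, we obtain for large $b$
$$|\psi_n'(k)|\le C\frac{\log y}{y}\le C\frac{\log y}{y^{1/4}}\,k^{-1/4}\le\frac s8\,k^{-1/4}.$$

Put $\eta_n(k)=sk^{3/4}-\psi_n(k)$. Its derivative lies between $\frac56$ and $\frac76$ times that of $sk^{3/4}$. So $\eta_n$ is increasing, and for $k_1\ge k_2$,
$$\eta_n(k_1+k_2)-\eta_n(k_1)\le\tfrac76(2^{3/4}-1)sk_2^{3/4}\le\tfrac56sk_2^{3/4}\le\eta_n(k_2).$$
Thus $\eta_n$ is subadditive. It follows that
$$\phi_n=\Big(2-\frac nd\Big)s\omega+\eta_n$$
is nondecreasing and subadditive, and satisfies (a). By (3.4),
$$\phi_n(k)-\phi_{n+1}(k)=\log\rho(k,t_n)+\frac{s\omega(k)-U(k)}d\ge\log\rho(k,t_n). \tag{3.5}$$
Together with (3.3), this proves (b).

**Step 4. The sums.** Let $\Psi(t)=|t^2-w^2|^{-1}$. By (3.5),
$$\alpha_ne^{\phi_{n+1}(k)-\phi_n(k)}\le\Psi(t_n).$$
Since $|\Psi'|\le2y^{-1}|t-w|^{-2}$, relations (3.1) and (3.2) show that $\sum_{n<d}\Psi(t_n)$ differs from $\int_0^B\Psi\tau$ by at most $Cy^{-2}\log y$. This error tends to $0$ as $b\to\infty$, uniformly in $k$. By the Cauchy–Schwarz inequality,
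$$\int_0^B\Psi\tau\,dt\le\frac{\tau(0)}2\int_{\mathbb R}\frac{dt}{|t-w|\,|t+w|}\le\frac{\pi\tau(0)}{2y}\le\pi h.$$
This proves the first inequality in (c).

For $k=0$ we have $\Psi(t_n)=\alpha_n$, and
$$\int_0^B\Psi\tau\,dt\ge\tau(0)\int_0^b\frac{dt}{t^2+b^2}\ge\frac{\pi h}4.$$
The two bounds on $\sum\alpha_n$ follow. □

We can now prove the convergence theorem.

**Theorem 3.2.** *Let $\varphi$ be a weight satisfying (1.4), and let $R\ge1$. There exist admissible sequences $\{\alpha_n\}$ and $\{\theta_n\}$, depending only on $\varphi$ and $R$, with the following property. For all data in $\mathcal P(\varphi,R)$, iteration (1.2) for the operators (1.3) is well defined in $H^2$, and*
$$\|x_n-P_\Omega u\|_{H^2}\to0.$$

*Proof.* **Step 1. Choice of the parameters.** All constants below depend only on $\varphi$, $R$ and, where indicated, $j$. Write $T_\theta x=Tx+\theta(x-u)$.

By (2.2), $\|x_1\|_{(4s_1)}\le C_0R$. By Lemma 2.5 with $\phi=0$, there is $A$ such that $\|T_\theta x_1\|\le A$ for all $\theta\in[0,1]$. Put $D=4R+1$. By Lemma 2.4(3), choose $R_1\ge C_0R$ such that
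$$\|x\|\le D\ \text{ and }\ \|Tx\|\le A+1+2D\quad\Longrightarrow\quad\|x\|_{H^2}\le R_1. \tag{3.6}$$
Choose $h\in(0,1/4]$ with
$$4hC_1(1+3R_1)^3\le R_1, \tag{3.7}$$
and put $s_j=8^{1-j}s_1$.

A bound on $\|x\|_{(s_j)}$ bounds $x$ in $H^4$. By Lemma 2.5, it therefore bounds $T_\theta x$ in $H^2$. Using also Lemma 2.4(2), we find $L_j\ge1$ with the following property. If $\theta\in[0,1]$, $\alpha>0$, $x'=x-\alpha T_\theta x$ and $\|x\|_{(s_j)},\|x'\|_{(s_j)}\le3R_1$, then
$$\|T_\theta x\|\le L_j,\qquad \|T_\theta x'-T_\theta x\|\le L_j\alpha. \tag{3.8}$$

For each $j\ge1$, apply Lemma 3.1 with $h$, $s=s_j$ and
$$\delta=\min\{(1+j)^{-1},\,2^{-j}L_j^{-2}\}.$$
Concatenate the resulting blocks into one sequence $\{\alpha_n\}_{n\ge1}$, in which block $j$ occupies the indices $n_j\le n<n_{j+1}$. Set
$$\theta_n=(1+\alpha_1+\dots+\alpha_n)^{-1/2},\qquad \beta_n=\alpha_n\theta_n.$$
Each block has sum between $h/2$ and $1$. Hence $\theta_n\downarrow0$ and $\sum\beta_n=\infty$, and in block $j$ we have $\alpha_n\le(1+j)^{-1}\le\theta_n^2$. Also
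$$\theta_{n-1}/\theta_n-1\le\tfrac12\alpha_n\theta_{n-1}^2=o(\beta_n).$$
So the parameters are admissible. Finally, with $\varepsilon_n=L_j^2\alpha_n^2$ for $n$ in block $j$, we have $\sum_n\varepsilon_n\le1$.

**Step 2. Regularity inside a block.** We prove by induction on $j$ that
$$\|x_{n_j}\|_{(4s_j)}\le2R_1. \tag{3.9}$$
This holds for $j=1$. Assume it for all indices up to $j$.

For this step only, number the iterates and parameters of block $j$ from $0$, and let $\phi_m$ be the functions given by Lemma 3.1. Put
$$Y_i(\xi)=\max_{0\le m\le i}e^{\phi_m(|\xi|)}|\hat x_m(\xi)|.$$
Then $[Y_0]\le2R_1$ by (a). Suppose that $i<d$ and $[Y_i]\le3R_1$. For $m\le i$ we have $x_m\in H^2$ and
$$\hat x_{m+1}=(1-\alpha_m|\xi|^2)\hat x_m-\alpha_m\big(Gx_m+\theta_m(x_m-u)\big)^\wedge.$$
By (b) and Lemma 2.5,
$$e^{\phi_{m+1}}|\hat x_{m+1}|\le e^{\phi_m}|\hat x_m|+\alpha_me^{\phi_{m+1}-\phi_m}\mathcal M(Y_i).$$
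Summing over $m$ and using (c), we get $Y_{i+1}\le Y_0+4h\mathcal M(Y_i)$. So $[Y_{i+1}]\le3R_1$ by (3.7).

Returning to the original numbering, we conclude from (a) that
$$\|x_n\|_{(s_j)}\le3R_1\qquad(n_j\le n\le n_{j+1}). \tag{3.10}$$

**Step 3. Bounds that do not deteriorate from block to block.** Put $v_n=T_{\theta_n}x_n$. By (3.10) and its counterparts for the earlier blocks, (3.8) applies to every step with $n<n_{j+1}$.

Take $x^*\in\Omega$ with $\|x^*\|\le R$. Monotonicity gives
$$2\langle v_n,x_n-x^*\rangle\ge\theta_n\big(\|x_n-x^*\|^2-\|u-x^*\|^2\big).$$
Hence
$$\|x_{n+1}-x^*\|^2\le(1-\beta_n)\|x_n-x^*\|^2+4R^2\beta_n+\varepsilon_n.$$
It follows that $\|x_n-x^*\|^2\le4R^2+1$ for $n\le n_{j+1}$. In particular, $\|x_n\|\le D$ and $\|x_n-u\|\le D$.

The operator $T_{\theta_n}$ is $\theta_n$-strongly monotone, and $x_{n+1}-x_n=-\alpha_nv_n$. Therefore
$$\langle T_{\theta_n}x_{n+1}-v_n,\,v_n\rangle\le-\beta_n\|v_n\|^2.$$
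Together with (3.8), this gives $\|T_{\theta_n}x_{n+1}\|^2\le(1-\beta_n)\|v_n\|^2+\varepsilon_n$. Thus
$$\|v_{n+1}\|\le\big((1-\beta_n)\|v_n\|^2+\varepsilon_n\big)^{1/2}+(\theta_n-\theta_{n+1})D. \tag{3.11}$$
By induction on $n$,
$$\|v_n\|\le\Big(A^2+\sum_{m<n}\varepsilon_m\Big)^{1/2}+(\theta_1-\theta_n)D\le A+1+D.$$
So $\|Tx_n\|\le A+1+2D$, and (3.6) gives $\|x_n\|_{H^2}\le R_1$ for $n\le n_{j+1}$.

Since $4s_{j+1}=s_j/2$, the Cauchy–Schwarz inequality and (3.10) yield
$$\|x_{n_{j+1}}\|_{(4s_{j+1})}^2\le\|x_{n_{j+1}}\|_{(s_j)}\|x_{n_{j+1}}\|_{H^2}\le3R_1^2.$$
This proves (3.9) for $j+1$. Hence the iteration is well defined, and the estimates of this step hold for all $n$.

**Step 4. Convergence.** We first compare the iterates with the regularization path, as in [5] and [1]. Let $z_n$ be the zero of $T_{\theta_n}$. By Lemmas 2.2 and 2.4(1), $z_n\to\bar x:=P_\Omega u$. Strong monotonicity gives
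$$\|z_n-z_{n-1}\|\le(\theta_{n-1}/\theta_n-1)\|z_{n-1}-u\|=o(\beta_n)$$
and
$$\|x_{n+1}-z_n\|^2\le(1-\beta_n)\|x_n-z_n\|^2+\varepsilon_n.$$
Both sequences are bounded, so
$$\|x_{n+1}-z_n\|^2\le(1-\beta_n)\|x_n-z_{n-1}\|^2+o(\beta_n)+\varepsilon_n.$$
Lemma 2.1 now shows that $x_n\to\bar x$ in $H$.

Squaring (3.11) and using the boundedness of $\{v_n\}$, we get
$$\|v_{n+1}\|^2\le(1-\beta_n)\|v_n\|^2+\varepsilon_n+C(\theta_n-\theta_{n+1})$$
for some constant $C$. The last two terms are summable, so $v_n\to0$ by Lemma 2.1. Hence $Tx_n\to0$. By Lemma 2.4(2),
$$\Delta x_n=Gx_n-Tx_n\to G\bar x=\Delta\bar x.$$
Therefore $x_n\to\bar x$ in $H^2$. □

Condition (1.4) cannot be weakened, even if the parameters are chosen with full knowledge of the problem.

**Theorem 3.3.** *Let $\varphi$ be a weight for which (1.4) fails, and let $c_1,c_2\in[0,1]$. There are data in $\mathcal P(\varphi,1)$ with these coefficients such that, for all real sequences $\{\alpha_n\}$ and $\{\theta_n\}$, no subsequence of (1.2) converges weakly to a solution.*

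*Proof.* We construct $f$ as in Ingham [11]. For each $m\ge0$, take $\nu_m=\lceil2\varphi(2^{m+1})\rceil$ copies of the uniform probability measure on $[-e2^{-m},e2^{-m}]$. Since (1.4) fails, $\sum\nu_m2^{-m}<\infty$. So the convolution of all these measures is a compactly supported probability measure. For $2^m\le|k|<2^{m+1}$, its characteristic function has modulus at most $e^{-\nu_m}\le e^{-2\varphi(|k|)}$.

Let $f$ be a small positive multiple of the density of the product of three copies of this measure. By subadditivity, $|\hat f|\le Ce^{-2\varphi}$. Thus $f$ is a nonzero, nonnegative function in $C_c^\infty(\mathbb R^3)$, and we may arrange that $\|e^\varphi\hat f\|_{L^2}\le1$.

Take $g=1$ and $u=x_1=0$. Then $T$ is maximal monotone and $1$-strongly monotone, so it has a unique zero $x^*$, and $\|x^*\|\le\|f\|\le1$. This zero satisfies
$$(-\Delta+1+W)x^*=f,\qquad 0\le W=c_1V_{x^*}+c_2(x^*)^2\in L^\infty.$$
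Testing with the negative part of $x^*$ gives $x^*\ge0$. With $\lambda=1+\|W\|_\infty$, it follows that
$$x^*\ge(-\Delta+\lambda)^{-1}f>0\quad\text{almost everywhere}.$$On the other hand, induction shows that every $x_n$ is smooth and supported in $\operatorname{supp}f$. Every weak cluster point therefore vanishes outside that compact set, and cannot equal $x^*$. □

## 4. Illustrations and applications

### 4.1. Application to the helium model

Replace the point nucleus of charge $Z>0$ by a Gaussian charge of width $\ell>0$. The potential becomes
$$g(r)=g_0-Z\,\frac{\operatorname{erf}(|r|/\ell)}{|r|}.$$

**Corollary 4.1.** *Let $g_0>Z^2/4$ and $c_1,c_2\ge0$. Suppose that $e^{\sigma|\xi|}\hat v\in L^2$ for $v=f,u,x_1$ and some $\sigma>0$. Then $K+F$ has a unique zero, and (1.2) converges to it in $H^2$, hence uniformly, for suitable admissible parameters.*

*Proof.* The hydrogen bound $-\Delta-Z/|r|\ge-Z^2/4$ shows that $T$ is strongly monotone. By Lemma 2.4(1), it has a unique zero. The measure representing $g$ is
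$$\gamma=g_0\delta_0-\frac{Z}{2\pi^2}\,|\xi|^{-2}e^{-\ell^2|\xi|^2/4}\,d\xi.$$
Apply Theorem 3.2 with $\varphi(k)=\sigma k$ and $R$ sufficiently large. □

**Remark 4.2.** The corollary is false for a point nucleus. Take $g=g_0-Z/|r|$, $f=u=0$ and a Gaussian $x_1$. Then $x_2$ is unbounded near the origin, so $x_2\notin H^2$ and the second step is undefined.

### 4.2. The choice of control parameters

The numerical experiments in [1] use decreasing steps. Such steps cannot serve in Theorem 3.2.

**Example 4.3.** Let $\varphi$ be any weight, and let the parameters be admissible with $\{\alpha_n\}$ nonincreasing. Take $g=f=u=0$, $c_1=c_2=0$ and $\hat x_1=\epsilon\langle\xi\rangle^{-2}e^{-\varphi}$. For small $\epsilon>0$ these data lie in $\mathcal P(\varphi,1)$, and
$$\hat x_{n+1}=\hat x_1\prod_{m\le n}\big(1-\alpha_m(|\xi|^2+\theta_m)\big).$$
Since $\sum\alpha_n=\infty$, we have $\alpha_n\ge n^{-3/2}$ for infinitely many $n$. For such $n$, all $n$ factors have modulus at least $3$ on the shell $2n^{3/4}\le|\xi|\le2n^{3/4}+1$. As $\varphi(k)\le\varphi(1)k$ for $k\ge1$, we obtain
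$$\|x_{n+1}\|\ge3^ne^{-O(n^{3/4})}$$
along this subsequence. The iterates are unbounded.

**Remark 4.4.** The parameters in Theorem 3.2 depend on the size $R$ of the data. Admissibility alone does not control cubic growth, even on the real line. Take $K=0$, $Fx=x^3$, $u=0$, $x_1=3$, and the admissible parameters $\alpha_n=(n+1)^{-2/3}$, $\theta_n=(n+1)^{-1/4}$. Induction gives $\alpha_nx_n^2\ge3$ and $|x_{n+1}|\ge2|x_n|$. In particular, the boundedness assumption in [1, Theorem 3.1] cannot be read as boundedness on bounded sets. We have not used that theorem.

## 5. Conclusion

With suitably prescribed steps, iteration (1.2) solves the monotone Hartree equation, and its cubic variant, by evaluations of the operator alone. No resolvent, preconditioner or frequency cutoff is needed. Among the classes $\mathcal P(\varphi,R)$, this is possible exactly for the quasi-analytic weights. The nonlinear mixing of frequencies therefore demands no more regularity than the locality of the Laplacian already does.

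The theorem assumes exact evaluations, and the blocks of Lemma 3.1 are very long. We claim no rate of convergence, and the best possible rate for analytic data remains to be determined.
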